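\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathcal F}
\newcommand{\CC}{\mathcal C}
\newcommand{\K}{\mathcal K}
\newcommand{\Conv}{{\rm Conv}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\begin{document}

\begin{center}
{\Large\bf Hollow Images of a Sphere Under Quadratic Map}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
We show that the joint numerical range of $m$ real symmetric or hermitian matrices can contain the entire boundary of its convex hull and still miss an interior point, with the number of real variables as large as $m^2-O(m)$. With $m^2$ or more real variables this is impossible. Hence we determine asymptotically the dimension from which convexity of a joint numerical range can be decided on its outer boundary. The constant in $O(m)$ is explicit but very large.

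\section{Introduction and Main Result}

\subsection{From the Boundary to the Interior}
Let $A_1,\dots,A_m$ be real symmetric or hermitian $n\times n$ matrices. Their joint numerical range is the image of the unit sphere in $\R^n$ or $\C^n$,
\begin{equation}
\F(A)=\{f(x):\ |x|=1\}\subset\R^m\ ,\qquad f_i(x)=x^*A_i\,x\ .
\end{equation}
We write $N$ for the number of real variables, so $N=n$ in the real case and $N=2n$ in the complex case.

Convexity of such sets is often proved in two steps. The first is to show that every supporting hyperplane meets the range in a convex set, or equivalently that
\begin{equation}\label{bd}
\partial\,\Conv[\F(A)]\subset\F(A)\ ,
\end{equation}
where $\Conv$ is the convex hull and the boundary is taken in $\R^m$. This is a question about the lowest eigenspaces of linear combinations of the $A_i$. The second step is to exclude holes. For two hermitian matrices the first step was made by Toeplitz \cite{Toeplitz} and the second by Hausdorff \cite{Hausdorff}.

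For general $m$ the second step is known under nondegeneracy assumptions. Gutkin, Jonckheere and Karow \cite{GJK} and Sheriff \cite{Sheriff} treat the case when the extreme eigenvalue has constant multiplicity. Dymarsky \cite{D1}, in sharpening Polyak's convexity principle \cite{Polyak}, allows linear terms in $f$ and imposes a condition under which every boundary point has a unique pre-image. A topological argument then leaves two possibilities: the range is convex if $N>m$, and it is an ``empty shell'', equal to the boundary of its convex hull, if $N=m$. The same approach underlies \cite{D2} and the algorithm of \cite{DGVP}, which tests convexity by searching for non-convex pieces of the boundary.

This raises the question of what \eqref{bd} implies by itself. Let us call $\F(A)$ {\it hollow} if it satisfies \eqref{bd} but is not convex. The classical hollow ranges are spheres, obtained from norm-preserving bilinear maps by the Hopf construction (see \cite{Shapiro}). They have $N\le 2m-2$, and we know of no published hollow range with $N>2m-2$. In the other direction, Li and Poon \cite[Theorem 3.7]{LP} proved that a hermitian range is star-shaped, and therefore not hollow, when $n\ge\lfloor (m+1)/2\rfloor(m+1)^2$. These results place the threshold between a linear and a cubic function of $m$.

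\subsection{Dimension Threshold for Hollow Ranges}
Our main result is that hollow ranges exist far beyond the Hopf dimensions.

{\bf Proposition 1.} There is an absolute constant $C$ with the following property. In both the real and the complex case, if
\begin{equation}\label{main}
4m\le N\le m^2-Cm\ ,
\end{equation}
there are $m$ matrices of size $n\times n$ whose joint numerical range is hollow.

A short topological argument shows that the leading term in \eqref{main} cannot be improved.

{\bf Proposition 2.} If $m\ge2$ and $N\ge m^2$, then $\F(A)$ is star-shaped. In particular it is convex if and only if it satisfies \eqref{bd}.

Thus the largest size of $m$ matrices with a hollow range is $m^2-O(m)$ in the real case and $m^2/2-O(m)$ in the complex case. Without the nondegeneracy assumption, the condition $N>m$ of \cite{D1} has to be replaced by a quadratic one. In the dimensions \eqref{main} the absence of non-convex pieces on the boundary of the convex hull does not certify convexity.

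{\it Comment 1.} Our proof gives $C<2^{109}$, so Proposition 1 is an asymptotic statement. The matrices are special, and there is no conflict with the results of \cite{DGVP} for generic maps. Both propositions concern maps without linear terms.

{\it Comment 2.} Let us shift a hollow range so that a missing point of its convex hull is at the origin. Then $f$ maps $\R^N$ onto $\R^m$ and vanishes only at $x=0$. Conversely, a star-shaped range that meets every ray from the origin contains the origin. Hence $m^2-O(m)$ is also the largest number of variables of a surjective homogeneous quadratic map without nontrivial zeros. Conditions for such zeros to exist were studied in \cite{AZ}.

The main difficulty in Proposition 1 is that \eqref{bd} must hold exactly. An equation added to restrict the variables is a new coordinate of the range, and all the boundary it creates has to be covered too. In section \ref{section} we develop a way to impose a choice among several linear restrictions without losing the boundary. In section \ref{large} we apply it to a map with about $m^2$ real variables, of which only a bounded number need to be restricted. Proposition 2 is proved in section \ref{upper}.

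\section{Joint Numerical Range With a Prescribed Section}\label{section}
It is convenient to work with cones. A {\it hermitian map} is a map from $\C^n$ to a real vector space whose components are hermitian forms. It is {\it definite} if some linear combination of the components is positive-definite. After linear changes of coordinates, the image of a definite map $F:\C^n\to\R^{m+1}$ is the cone over the joint numerical range of $m$ hermitian $n\times n$ matrices. The convex hull $\K$ of the image is closed and consists of finite sums of values of $F$. The range is hollow exactly when $\partial\K\subset F(\C^n)\ne\K$.

Let $\CC$ be a closed convex cone with nonempty interior, containing no line, in a finite-dimensional real space $V$. Suppose we are given
\begin{itemize}
\item hermitian maps $G(t,\xi)$ and $S(x)$ with values in $\CC$, each vanishing only at the origin, where $t\in\C^l$ and $\xi,x$ are complex vectors of any dimensions;
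\item nonzero vectors $d_1,\dots,d_q\in\CC$, $q\ge1$, which define $D(g)=\sum_i|g_i|^2d_i$ for $g\in\C^q$;
\item subsets $I_1,\dots,I_J$ of $\{1,\dots,l\}$.
\end{itemize}
Let $\R^{I_j}\subset\C^l$ be the space of real vectors supported on $I_j$. We put
\begin{align}
U&=\{G(t,\xi)+S(x):\ t\in\R^{I_1}\cup\dots\cup\R^{I_J},\ \ \xi,x\ \text{arbitrary}\}\ ,\\
M(Y)&=\{|g|^2:\ g\in\R^q,\ Y=S(x)+D(g)\ \text{for some }x\}\ ,
\end{align}
and make three assumptions.
\begin{enumerate}
\item[(H1)] For every $Y\in\CC$ the set $M(Y)$ is a nonempty compact interval, possibly a point. Its right endpoint $\mu(Y)$ is concave on $\CC$ and continuous along every segment in $\CC$.
\item[(H2)] $\mu(G(t,\xi))\ge|t|^2/2$ for all $t,\xi$.
\item[(H3)] $\partial\CC\subset U$.
\end{enumerate}
The function $\mu$ is homogeneous of degree one, so $\mu(Y+Y')\ge\mu(Y)+\mu(Y')$.

We also need the Hurwitz--Radon matrices \cite{Shapiro}. If $s=2^{4a+b}$ with $0\le b\le3$, there are $8a+2^b$ real $s\times s$ matrices such that their linear combination with any real coefficient vector $\theta$ is $|\theta|$ times an orthogonal matrix. We choose $s$ so that there are at least $q+2l$ of them, and denote $q+2l$ of them by $K_i$ ($i\le q$) and $K'_v,K''_v$ ($v\le l$).

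Let us introduce new variables $g\in\C^q$, $\omega=(\omega_1,\dots,\omega_J)\in(\C^s)^J$ and $\rho\in\C$. We define the hermitian map $F=(Y,z,h,\beta,\gamma,\eta)$ by
\begin{align}
Y&=G(t,\xi)+S(x)+D(g)\ ,\nonumber\\
z_j&=\sum_iK_i\Re(\bar g_i\omega_j)+\frac12\sum_vK'_v\Im(\bar t_v\omega_j)+\frac12\sum_{v\notin I_j}K''_v\Re(\bar t_v\omega_j)\ ,\label{F}\\
h&=|\omega|^2\ ,\qquad\beta=\Im(\bar\rho\,\omega)\ ,\qquad\gamma=\Im(\bar\rho\,g)\ ,\qquad\eta=|\rho|^2\ .\nonumber
\end{align}
If a linear function is positive on $\CC\setminus\{0\}$, its value on $Y$ plus $h+\eta$ is a positive-definite form, so $F$ is definite. Notice that the number of added coordinates, $2Js+q+2$, does not depend on the dimensions of $V$, $\xi$ and $x$.

{\bf Proposition 3.} Under (H1)--(H3) the image of $F$ contains the boundary of its convex hull $\K$. The point $(Y,0,1,0,0,1)$ belongs to $\K$ if and only if $Y\in\CC$, and to the image of $F$ if and only if $Y\in U$.

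{\bf Proof of Proposition 3.} We first identify the section. Then we show that any point of $\K$ can be moved into the image by decreasing $h$. Last, we show that for a boundary point the original value of $h$ can be restored.

{\it The section.} Let $\rho=1$, so that $\omega=p+i\beta$ and $g=\tilde g+i\gamma$ with real $p,\tilde g$. Then
\begin{equation}\label{lin}
z_j=\Lambda_j\,p_j+z_j^0(t)\ ,
\end{equation}
where
\begin{align*}
\Lambda_j&=\sum_i\tilde g_iK_i-\frac12\sum_v(\Im t_v)K'_v+\frac12\sum_{v\notin I_j}(\Re t_v)K''_v\ ,\\
z_j^0(t)&=\Big(\sum_i\gamma_iK_i+\frac12\sum_v(\Re t_v)K'_v+\frac12\sum_{v\notin I_j}(\Im t_v)K''_v\Big)\beta_j\ .
\end{align*}
The matrix $\Lambda_j$ is $\sqrt{\alpha_j}$ times an orthogonal matrix, with
\begin{equation}\label{alpha}
\alpha_j=|\tilde g|^2+\tfrac14\,{\rm dist}(t,\R^{I_j})^2\ .
\end{equation}

Suppose $F$ takes the value $(Y,0,1,0,0,1)$. Multiplying all variables by a phase we may assume $\rho=1$. Then $g$ and $\omega$ are real, and $\Lambda_jp_j=0$ for all $j$. Some $p_j$ is nonzero, and for this $j$ we have $\alpha_j=0$. Hence $g=0$, $t\in\R^{I_j}$ and $Y\in U$. Conversely, if $Y\in U$ is represented with $t\in\R^{I_j}$, we take $g=0$, $\rho=1$ and a real unit vector $\omega$ supported in the $j$-th block.

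By (H1) the image contains $(Y,0,0,0,0,0)$ for every $Y\in\CC$. It also contains the unit vectors of the coordinates $h$ and $\eta$. Therefore $(Y,0,1,0,0,1)\in\K$ for $Y\in\CC$. The converse holds because $G,S,D$ take values in $\CC$.

{\it An inequality on $\K$.} For a unit vector $\theta\in\R^s$ the vectors $K_i^T\theta$, $K_v'^T\theta$, $K_v''^T\theta$ are orthonormal. We have $\theta\cdot z_j=\Re(\psi^T\omega_j)$, where $\psi$ is their combination with the coefficients $\bar g_i$, $-i\bar t_v/2$ and, for $v\notin I_j$, $\bar t_v/2$. By (H2),
\[
|\psi|^2\le|t|^2/2+|g|^2\le\mu(G(t,\xi))+\mu(S(x)+D(g))\le\mu(Y)\ .
\]
So all values of $F$ satisfy
\begin{equation}\label{ineq}
Y\in\CC\ ,\qquad h\ge0\ ,\qquad|z|^2\le\mu(Y)\,h\ .
\end{equation}
Since $\sqrt{\mu(Y)h}$ is concave, \eqref{ineq} holds on $\K$.

{\it Points with $\eta=0$.} Such a point of $\K$ has $\beta=\gamma=0$. We take $t,\xi,\rho$ equal to zero and write $Y=S(x)+D(g)$ with real $g$, $|g|^2=\mu(Y)$. By \eqref{ineq} the equations $z_j=\sum_ig_iK_i\Re\omega_j$ have a solution with $|\Re\omega|^2\le h$. The vector $\Im\omega$ now affects only $h$, and we choose it to make $|\omega|^2=h$. Hence all these points belong to the image.

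{\it Decreasing $h$.} From now on $P=(Y,z,h,\beta,\gamma,1)$ is a fixed point of $\partial\K$. By scaling, this covers the case $\eta>0$. We write $P=\sum_kF(\Xi_k)$, where each $\Xi_k$ is a vector of all the variables. The sum depends only on $\sum_k\Xi_k^{}\Xi_k^*$, so it does not change when the $\Xi_k$ are mixed by a unitary matrix. We can therefore arrange that one of them, $\Xi$, has $\rho=1$ and the others have $\rho=0$:
\begin{equation}\label{split}
P=F(\Xi)+(Y',z',h',0,0,0)\ ,
\end{equation}
with the last term in $\K$. The vector $\Xi$ has $\Im\omega=\beta$ and $\Im g=\gamma$. In terms of its components,
\begin{equation}\label{Y0}
Y_0:=Y-D(\gamma)=G(t,\xi)+S(x)+D(\tilde g)+Y'\in\CC\ .
\end{equation}

Consider the set
\[
\mathcal A=\{(t,\xi,\kappa):\ Y_0-G(t,\xi)\in\CC,\ \ \kappa\in M(Y_0-G(t,\xi))\}\ .
\]
It is path-connected. Indeed, we can first increase $\kappa$ to its maximal value and then shrink $(t,\xi)$ linearly to zero, keeping $\kappa$ maximal. Meanwhile $Y_0-G$ moves along a segment in $\CC$, so the path is continuous by (H1). It ends at $(0,0,\mu(Y_0))$.

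On $\mathcal A$ we define $\alpha_j$ by \eqref{alpha} with $\kappa$ in place of $|\tilde g|^2$, and
\begin{equation}
\Psi=|\beta|^2+\sum_j\frac{|z_j-z_j^0(t)|^2}{\alpha_j}\ .
\end{equation}
Here $0/0=0$, and a positive number divided by zero is $+\infty$. The function $\Psi$ is lower semicontinuous, and it is continuous where all $\alpha_j$ are positive.

At a point of $\mathcal A$ with finite $\Psi$ we can choose $x$ and real $\tilde g$ with $|\tilde g|^2=\kappa$ and $G+S(x)+D(\tilde g)=Y_0$, and then solve \eqref{lin} for $p$. This gives a value of $F$ that agrees with $P$ except that its $h$-coordinate is $\Psi$. If some $\alpha_j$ vanishes, $p_j$ is arbitrary and all larger values of this coordinate are attained too. So $P$ belongs to the image as soon as some point of $\mathcal A$ satisfies
\begin{equation}\label{goal}
\Psi=h\ ,\qquad\text{or}\qquad\Psi\le h\ \text{ and }\ \min_j\alpha_j=0\ .
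\end{equation}

Let $Q\in\mathcal A$ be the point with $(t,\xi)$ taken from $\Xi$ and with maximal $\kappa$. By \eqref{Y0}, $\alpha_j(Q)\ge\alpha_j(\Xi)+\mu(Y')$. By \eqref{split},
\[
|z_j-z_j^0(t)|\le\sqrt{\alpha_j(\Xi)}\,|p_j|+|z'_j|\ ,
\]
where $p$ is also taken from $\Xi$. The Cauchy--Schwarz inequality and \eqref{ineq} give
\[
\Psi(Q)\le|\beta|^2+|p|^2+\frac{|z'|^2}{\mu(Y')}\le|\beta|^2+|p|^2+h'=h\ .
\]
If $\Psi(Q)=h$ we are done, so let us assume $\Psi(Q)<h$.

{\it The point $Y_0$ lies on $\partial\CC$.} Let $c=(c_Y,c_z,c_h,c_\beta,c_\gamma,c_\eta)\ne0$ be nonnegative on $\K$, with $c\cdot P=0$. The $h$-coordinate of $P$ can be both increased and decreased within $\K$, so $c_h=0$. The nonnegative function $c\cdot F$ is then real-affine in $\omega$, and hence does not depend on $\omega$. Taking $\rho=1$, $t=0$, $g=0$ gives $c_\beta=0$. Taking $\rho=0$, $t=0$, $g=(1,0,\dots,0)$ gives $c_z=0$.

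If $c_Y$ were zero, the same argument applied to $g$ would give $c_\gamma=0$, and then $c_\eta=c\cdot P=0$. Hence $c_Y\ne0$, and it is nonnegative on $\CC$. Let $\Xi_0$ have $\rho=1$, $g=i\gamma$ and all other components zero. Then
\[
0=c\cdot P=c\cdot F(\Xi_0)+c_Y\cdot Y_0\ .
\]
Both terms are nonnegative, so $c_Y\cdot Y_0=0$ and $Y_0\in\partial\CC$.

{\it Restoring $h$.} By (H3), $Y_0\in U$. This means that $\mathcal A$ contains a point $(t,\xi,0)$ at which some $\alpha_j$ vanishes. We join $Q$ to it by a path and stop at the first point $Q'$ where $\min_j\alpha_j=0$. Before $Q'$ the function $\Psi$ is continuous. Either it takes the value $h$ there, or it stays below $h$ and $\Psi(Q')\le h$ by lower semicontinuity. The last inequality also holds if $Q'=Q$. In all cases we obtain \eqref{goal}, which finishes the proof.

As a first application, \eqref{bd} allows cavities with arbitrary polyhedral sections.

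{\bf Corollary 1.} Let $\Sigma\subset\R^d$ be a convex polytope with nonempty interior, and let $\Sigma'$ be any finite union of convex polytopes with $\partial\Sigma\subset\Sigma'\subset\Sigma$. There are a hermitian joint numerical range $\F(A)$ satisfying \eqref{bd} and an affine copy of $\R^d$ which meets $\Conv[\F(A)]$ in $\Sigma$ and $\F(A)$ in $\Sigma'$.

{\bf Proof of Corollary 1.} We place $\Sigma$ at height one in $\R^{d+1}$ and let $\CC$ be the cone over it. The variables $x,\xi$ are absent and the $d_i$ are the vertices of $\Sigma$. We put $G=\sum_v|t_v|^2\pi_v$, where $\pi_v$, $v\in I_j$, are the vertices of the $j$-th polytope of $\Sigma'$. Then $M(Y)$ consists of the height of $Y$ alone and $U$ is the cone over $\Sigma'$, so Proposition 3 applies. The points $(Y,0,1,0,0,1)$ with $Y$ of height one lie in the hyperplane where height${}+h+\eta=3$. This hyperplane meets the image in a joint numerical range.

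\section{Hollow Ranges With Many Variables}\label{large}
We will use Proposition 3 with $l=100$, $J=10$ and $q\in\{6,7\}$. Thus we can fix $s=2^{103}$ once and for all. Let $e$ be a positive multiple of $s$.

\subsection{Many Blocks Sharing the Same Coordinates}
Most of the variables will form a vector $w$, made of about $2e$ blocks of real dimension about $2e$ each. A shorter vector $u$ selects one block and couples it to the image. Only one block is selected at a time, so all blocks can use the same $2e$ coordinates.

{\bf Lemma 1.} Let $0\le n_w\le(2e-3)(e-3)$. There are a number $r>0$ and a hermitian map $\Phi(u,w)\in\R^{2e}$, where $u=(u_1,u_2,u_3)\in\C^e\times\C^e\times\C^2$ and $w\in\C^{n_w}$, with the following properties.
\begin{enumerate}
\item[(a)] $|\Phi(0,w)|\le|w|^2$.
\item[(b)] $|\Phi(u,w)|^2>r^2+5$ whenever $|u_1|=|u_2|=|u_3|=|w|=1$.
\item[(c)] For any $a_1,a_2,a_3\in[2/3,4/3]$ and $y\in\R^{2e}$ there is $u$ with $|u_i|^2=a_i$, $|\Phi(u,0)|=a_3r$ and $y\cdot\Phi(u,0)\ge0$.
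\end{enumerate}

{\bf Proof of Lemma 1.} The properties survive restriction of $w$ to a subspace, so we assume $n_w$ is maximal. Let $k=2e-3$ and $w=(w_1,\dots,w_k)$ with $w_i\in\C^{e-3}$. We denote by $\ell_1,\dots,\ell_k$ the first $e-1$ components of $u_1$ followed by the first $e-2$ components of $u_2$. The remaining components of $u_1$ and $u_2$ will not enter $\Phi$.

Let $b_1,\dots,b_k\in\R^{k-1}$ be the unit vertices of a regular simplex, so that $\sum b_i=0$ and $b_i\cdot b_j=-1/(k-1)$ for $i\ne j$. Since $2(e-3)\le k-2$, there are real-linear isometric embeddings $\iota_i:\C^{e-3}\to b_i^\perp$. Let $\chi_1,\dots,\chi_k\in\C^2$ be pairwise non-collinear unit vectors. With $r=6k$ and $R_1=4\sqrt k\,(r+1)$ we define
\begin{align}
\Delta(u)&=2\sum_i|\ell_i|^2\chi_i^{}\chi_i^*-u_3^{}u_3^*\ ,\\
\Theta(u,w)&=\sum_i\big(|w_i|^2-2r|\ell_i|^2\big)b_i+R_1\sum_i\iota_i(\bar\ell_iw_i)\ .
\end{align}
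The hermitian $2\times2$ matrix $\Delta$ has four real components, so $\Phi=(R_2\Delta,\Theta)$ has $k+3=2e$. The number $R_2$ is chosen below. Property (a) is immediate.

For (c) we pick an index $i$ and take $u_3=\sqrt{a_3}\,\chi_i$, $\ell_i=\sqrt{a_3/2}$ and $\ell_j=0$ for $j\ne i$. Since $a_3/2\le\min(a_1,a_2)$, the unused components can be chosen to give $u_1$ and $u_2$ the required norms. Then $\Phi(u,0)=(0,-a_3rb_i)$. These $k$ vectors add up to zero, so one of them has a nonnegative product with $y$.

For (b) assume first that $\Delta(u)=0$. The matrix $u_3^{}u_3^*$ has rank one and trace one. Hence exactly one $\ell_i$ is nonzero, and $|\ell_i|^2=1/2$. If $|w_i|^2\le1/(2k)$, then
\[
\Theta\cdot b_i=-r+\frac{k|w_i|^2-1}{k-1}\le-r-\frac1{2k}\ .
\]
Otherwise $|\Theta|\ge R_1/(2\sqrt k)-r-1=r+1$. In both cases $|\Theta|^2\ge r^2+6$. Consequently $\Delta$ does not vanish on the compact set where the four norms equal one and $|\Theta|^2\le r^2+5$. For large $R_2$ we have $R_2^2|\Delta|^2>r^2+5$ on this set, which proves (b).

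\subsection{Ten Polyhedral Cones}
Let $B$ be such that $|\Phi(u,w)|\le B(|u|^2+|w|^2)$. Using (a) and compactness we fix $0<\lambda<1/3$ so small that
\begin{align}
|\Phi(u,w)|&<2\quad\text{if }|w|\le1\text{ and all }|u_i|^2\le\lambda\ ,\label{l1}\\
\frac{(1+\lambda)^2}{1-\lambda}\,r^2&\le r^2+1\ .\label{l2}
\end{align}
After that we take $\delta>0$ sufficiently small in terms of $B,r,\lambda$.

Let $e'\ge e$. The space $V$ has coordinates $Y=(T,X,y,a)$, where $T,X\in\R$, $y\in\C^{e'}$ and $a=(a_0,\dots,a_4)\in\R^5$. We regard $\R^{2e}=\C^e$ as a subspace of $\C^{e'}$ and abbreviate
\[
\nu=a_0+a_1+a_2+a_3+a_4\ ,\qquad\sigma=a_1+a_2+a_3\ .
\]
The cone $\CC$ and the map $S$, with $x=(x_0,x_1)\in\C\times\C^{e'}$, are
\begin{equation}
\CC=\{T,X,a_0,\dots,a_4\ge0,\ |y|^2\le TX\}\ ,\quad S(x)=(|x_0|^2,|x_1|^2,\bar x_0x_1,0)\ .
\end{equation}
The image of $S$ consists of all points of $\CC$ with $a=0$ and $|y|^2=TX$. The $d_i$ are the unit vectors of the six coordinates $X,a_0,\dots,a_4$. If $q=7$, one of them is listed twice. Then
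\begin{equation}
\mu(Y)=X-|y|^2/T+\nu\ ,
\end{equation}
with $0/0=0$ as before. The set $M(Y)$ equals $\{\mu(Y)\}$ if $T>0$ and $[\nu,\mu(Y)]$ if $T=0$. The function $|y|^2/T$ is convex on $\CC$, continuous for $T>0$, and linear along any segment that has an endpoint with $T=0$. This verifies (H1).

Next we define ten cones in the nonnegative orthant of $\R^7$ with coordinates $(T,X,a)$. In the last two lines $i=1,2,3$.
\begin{equation}\label{cones}
\begin{array}{lll}
\Pi_1: & X=0\ , & T\le\nu-\lambda a_0\ ;\\[2pt]
\Pi_2: & T=\sigma\ , & X\le\nu-\delta a_0\ ;\\[2pt]
\Pi_3: & T=\sigma\ , & X\le\nu-4\delta^2a_0\ ,\quad a_1,a_2,a_3\ge(1-\lambda)a_0\ ;\\[2pt]
\Pi_4: & T=0\ , & X\ge\big(1-(r^2+5)\delta^2\big)a_0\ ,\quad a_1=\dots=a_4=0\ ;\\[2pt]
\Pi_{4+i}: & T=\sigma\ , & X\ge\nu-\delta a_0\ ,\quad a_i\le(1-\lambda)a_0\ ;\\[2pt]
\Pi_{7+i}: & T=\sigma\ , & a_i\ge(1+\lambda)a_0\ .
\end{array}
\end{equation}
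In each case $a$ ranges over a cone with at most five generators. One of $T,X$ is a linear function of $a$, and the other ranges over a segment or a half-line whose endpoints are linear in $a$. So each $\Pi_j$ has at most ten generators. Repeating some if necessary, we list exactly ten, $\pi_v$ with $v\in I_j$, where $I_1,\dots,I_{10}$ form a partition of $\{1,\dots,100\}$. All the cones satisfy $T\le\nu$, so we can normalize the generators by $X+\nu=1$. We write $X_v$ for the $X$-coordinate of $\pi_v$.

Now we define $G$, with $\xi=(u,w)$. Let
\[
(T',X',a')=\sum_v|t_v|^2\pi_v\ ,\qquad\nu'=a'_0+\dots+a'_4\ ,\qquad L=|u|^2+|w|^2\ .
\]
As $t$ runs over $\R^{I_j}$, the point $(T',X',a')$ runs over $\Pi_j$. We put
\begin{align}
G&=\Big(T'+L,\ X'+L,\ \Gamma+\delta\Phi(u,w),\ a'+(0,|u_1|^2,|u_2|^2,|u_3|^2,|w|^2)\Big)\ ,\\
\Gamma&=\frac1{20}\sum_{i=1}^3\ \sum_{v\in I_{4+i}}\sqrt{X_v}\ \bar t_v\,K'_vu_i\ .
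\end{align}
Here $K'_v$ acts block-diagonally on $\C^e=(\C^s)^{e/s}$, and $u_3$ is extended by zeros to a vector of $\C^e$. For $t\in\R^{I_{4+i}}$, $i=1,2,3$, the Hurwitz--Radon property gives
\begin{equation}\label{Gamma}
|\Gamma|^2=X'|u_i|^2/400\ ,
\end{equation}
while $\Gamma=0$ for $t$ in the other seven spaces $\R^{I_j}$.

For arbitrary $t$ the Cauchy--Schwarz inequality gives $|\Gamma|^2\le30X'L/400\le X'L/4$. With $\delta B\le1/2$ the components of $G$ therefore satisfy
\[
|y|^2\le2|\Gamma|^2+2\delta^2B^2L^2\le L\,(X'/2+L)\le T\,(X-X'/2)\ .
\]
Hence $G$ takes values in $\CC$ and $\mu(G)\ge X'/2+\nu'\ge|t|^2/2$, which is (H2). It is clear that $G$ and $S$ vanish only at the origin.

\subsection{Covering the Boundary}
{\bf Lemma 2.} $\partial\CC\subset U$.

{\bf Proof of Lemma 2.} Let $Y=(T,X,y,a)\in\partial\CC$. Taking $u=0$, $w=0$ we see that $Y\in U$ whenever one of the cones contains a point $(T',X',a)$ with
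\begin{equation}\label{cover}
T'\le T\ ,\qquad X'\le X\ ,\qquad(T-T')(X-X')=|y|^2\ .
\end{equation}
If $|y|^2=TX$ we use $(0,0,a)\in\Pi_1$. So we may assume $|y|^2<TX$, and then one of $a_0,\dots,a_4$ vanishes. The point $(T-|y|^2/X,0,a)$ satisfies \eqref{cover}. If it is not in $\Pi_1$, then
\begin{equation}\label{Tbig}
T-|y|^2/X>\nu-\lambda a_0\ge\sigma\ .
\end{equation}
In this case the point $(\sigma,X',a)$ with $X'=X-|y|^2/(T-\sigma)>0$ satisfies \eqref{cover}.

It remains to consider the situation when this point belongs to none of the cones. As it is not in $\Pi_2$, we have $X'>\nu-\delta a_0$. As it is not in $\Pi_5,\dots,\Pi_{10}$,
\[
(1-\lambda)a_0<a_i<(1+\lambda)a_0\ ,\qquad i=1,2,3\ .
\]
So $a_0,\dots,a_3$ are positive, and the vanishing coordinate is $a_4$. We rescale $Y$ to make $a_0=1$, and then $\nu=1+\sigma$. The point is not in $\Pi_3$ either, which together with \eqref{Tbig} gives
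\[
X'>1+\sigma-4\delta^2\ ,\qquad T-\sigma>1-\lambda\ .
\]
Now we use a nonzero $u$. By Lemma 1(c), applied to the projection of $y$ on $\C^e$, there is $u$ with $|u_i|^2=a_i$ and
\[
|y-\delta\Phi(u,0)|^2\le|y|^2+\delta^2(1+\lambda)^2r^2\ .
\]
By \eqref{l2},
\[
X'':=X-\sigma-\frac{|y-\delta\Phi(u,0)|^2}{T-\sigma}\ge X'-\sigma-\delta^2(r^2+1)>1-(r^2+5)\delta^2\ .
\]
Thus $(0,X'',(1,0,0,0,0))\in\Pi_4$. For the corresponding $t\in\R^{I_4}$ and $w=0$,
\[
Y-G=\big(T-\sigma,\ X-\sigma-X'',\ y-\delta\Phi(u,0),\ 0\big)\ ,
\]
and this is a value of $S$. Hence $Y\in U$.

\subsection{Missing an Interior Point}
{\bf Lemma 3.} The point $E=(5,5,0,(1,1,1,1,1))\in\CC$ does not belong to $U$.

{\bf Proof of Lemma 3.} Suppose $E=G(t,u,w)+S(x)$ with $t\in\R^{I_j}$. Comparing the $a$-coordinates we find
\[
a'_0=1\ ,\qquad a'_i=1-|u_i|^2\quad(i=1,2,3)\ ,\qquad a'_4=1-|w|^2\ .
\]
In particular $L\le4$, $|\Phi|\le4B$ and $\nu'=5-L\ge1$. Since $E-G$ is a value of $S$,
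\begin{equation}\label{eq}
|\Gamma+\delta\Phi(u,w)|^2=(\nu'-T')(\nu'-X')\ ,
\end{equation}
and both factors on the right are nonnegative. On the cones with $T=\sigma$ the first factor is $1+a'_4$, which lies between $1$ and $2$. We go through the list \eqref{cones}.

On $\Pi_1$ and $\Pi_2$ the right side of \eqref{eq} is at least $\lambda$ and $\delta$ respectively. The left side is at most $16B^2\delta^2$, which is smaller for small $\delta$.

On $\Pi_3$ all $|u_i|^2\le\lambda$. By \eqref{l1} the left side is less than $4\delta^2$, while the right side is at least $4\delta^2$.

On $\Pi_4$ the vectors $u_1,u_2,u_3,w$ have unit length and $\nu'=1$. The right side is at most $(r^2+5)\delta^2$, and by Lemma 1(b) the left side is larger.

On $\Pi_{4+i}$ the right side is at most $2\delta$. Here $X'\ge1/2$ and $|u_i|^2\ge\lambda$, so by \eqref{Gamma} the square root of the left side is at least $\sqrt{\lambda/800}-4B\delta$. For small $\delta$ this exceeds $\sqrt{2\delta}$.

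On $\Pi_{7+i}$ we would have $a'_i>1$, which is impossible. Every case is contradictory, and the lemma is proved.

\subsection{Counting Dimensions}
{\bf Proof of Proposition 1.} By Lemmas 2 and 3 and Proposition 3, the image of the map \eqref{F} contains $\partial\K$ and misses the point $(E,0,1,0,0,1)\in\K$. It defines a hollow range of $m$ hermitian $n\times n$ matrices. Since $\dim V=2e'+7$,
\begin{equation}
m=2e'+20s+q+8\ ,\qquad n=n_w+2e+e'+10s+q+104\ .
\end{equation}

Let $C=44s+43$ and suppose \eqref{main} holds, so that $m>C$. The first equation determines $q\in\{6,7\}$ and $e'$. We take for $e$ the largest multiple of $s$ not exceeding $e'$, and then $2e\ge m-22s-15$. The choice $n_w=0$ gives $n\le2m$. We may increase $n_w$ up to
\[
(2e-3)(e-3)\ge\tfrac12(m-22s-21)^2\ge\tfrac12m^2-(22s+21)m\ .
\]
Therefore every $n$ between $2m$ and $m^2/2-(22s+21)m$ is attained. This includes $n=\lceil N/2\rceil$ for all $N$ in \eqref{main} and proves the complex case.

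A hermitian form on $\C^n$ is a real quadratic form on $\R^{2n}$. It is invariant under multiplication by a phase, so the range does not change if we require one complex coordinate to be real. The same hollow set is thus a real joint numerical range in both $2n$ and $2n-1$ variables. This proves the real case.

\section{Upper Bound on the Dimension}\label{upper}
As in \cite{LP}, we look for a center of the range whose pre-image is large. We find it by a coloring argument that is standard in Lusternik--Schnirelmann theory; compare \cite{Karasev}.

{\bf Proof of Proposition 2.} We regard $f$ as a real quadratic map on $\R^N$ and assume that $\F(A)$ is not star-shaped. Then for every $y\in\F(A)$ there is a unit vector $x_y$ such that the segment from $y$ to $f(x_y)$ is not contained in $\F(A)$. Let $B_y$ be the symmetric bilinear map with $B_y(x,x)=f(x)-|x|^2y$. Let $L_y(x)$ be the projection of $B_y(x_y,x)$ on the orthogonal complement of the nonzero vector $f(x_y)-y$. This defines a linear map $L_y:\R^N\to\R^{m-1}$.

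The map $L_y$ does not vanish at any unit vector $x$ with $f(x)=y$. Otherwise $f$ would send the unit circle in the plane of $x$ and $x_y$ into the line through $y$ and $f(x_y)$. The image of the circle is connected, so it would contain the segment between these two points. By compactness $y$ has an open neighborhood $O_y$ such that $L_y(x)\ne0$ for all unit $x$ with $f(x)\in O_y$.

We now cover $\F(A)$ by finitely many open sets, each contained in some $O_y$, which split into $m+1$ families $\mathcal O_0,\dots,\mathcal O_m$ of pairwise disjoint sets. For example, take a sufficiently fine triangulation of $\R^m$ and let $\mathcal O_j$ consist of the open stars, in the barycentric subdivision, of the barycenters of the $j$-dimensional simplices. Only the stars that meet $\F(A)$ are kept. For each set $O$ we pick $y$ with $O\subset O_y$ and put $L_O=L_y$. Let $\phi_O$ be a partition of unity on $\F(A)$ subordinate to this cover. The map
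\begin{equation}
x\ \mapsto\ \Big(\sum_{O\in\mathcal O_j}\phi_O(f(x))\,L_O(x)\Big)_{j=0,\dots,m}
\end{equation}
from the unit sphere of $\R^N$ to $\R^{(m+1)(m-1)}$ is continuous and odd. Each sum has at most one nonzero term and some $\phi_O(f(x))$ is positive, so the map has no zeros. By the Borsuk--Ulam theorem $N\le m^2-1$.

Hence $\F(A)$ is star-shaped for $N\ge m^2$. If it also satisfies \eqref{bd}, it contains all segments from its center to the boundary of its convex hull. These segments fill the convex hull, and the proof is complete.

\begin{thebibliography}{99}
\bibitem{Toeplitz} O.~Toeplitz, ``Das algebraische Analogon zu einem Satze von Fej\'er,'' Math. Z. {\bf 2} (1918), 187--197.
\bibitem{Hausdorff} F.~Hausdorff, ``Der Wertvorrat einer Bilinearform,'' Math. Z. {\bf 3} (1919), 314--316.
\bibitem{GJK} E.~Gutkin, E.~A.~Jonckheere and M.~Karow, ``Convexity of the joint numerical range: topological and differential geometric viewpoints,'' Linear Algebra Appl. {\bf 376} (2004), 143--171.
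\bibitem{Sheriff} J.~Sheriff, ``The convexity of quadratic maps and the controllability of coupled systems,'' Ph.D. thesis, Harvard University, 2013.
\bibitem{D1} A.~Dymarsky, ``Convexity of a small ball under quadratic map,'' arXiv:1410.1553.
\bibitem{Polyak} B.~T.~Polyak, ``Convexity of nonlinear image of a small ball with applications to optimization,'' Set-Valued Anal. {\bf 9} (2001), 159--168.
\bibitem{D2} A.~Dymarsky, ``On the convexity of image of a multidimensional quadratic map,'' arXiv:1410.2254.
\bibitem{DGVP} A.~Dymarsky, E.~Gryazina, S.~Volodin and B.~Polyak, ``Geometry of quadratic maps via convex relaxation,'' arXiv:1810.00896.
\bibitem{Shapiro} D.~B.~Shapiro, {\it Compositions of Quadratic Forms}, de Gruyter, 2000.
\bibitem{LP} C.-K.~Li and Y.-T.~Poon, ``Quantum error correction and generalized numerical ranges,'' arXiv:0812.4772.
\bibitem{AZ} A.~V.~Arutyunov and S.~E.~Zhukovskiy, ``Properties of surjective real quadratic maps,'' Sb. Math. {\bf 207} (2016), 1187--1214.
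\bibitem{Karasev} R.~N.~Karasev, ``A topological central point theorem,'' Topology Appl. {\bf 159} (2012), 864--868.
\end{thebibliography}

\end{document}
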